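# Categorized Bandits of Any Size

Claude

*Autonomous unpublished manuscript*

## Abstract

In a categorized bandit, the arms form $M$ known categories of $K$ arms, and an unknown category dominates the others. Dominance is known to reduce the asymptotic regret. We ask what a dominated category costs in finite time, when it is too large to be explored arm by arm. We prove that $\widetilde O(n^{3/2})$ pulls per category, whatever $K$ is, suffice to build a synthetic instance that no adaptive policy with $n$ pulls can tell from the real one, up to relabeling of the arms. The exponent $3/2$ is optimal. We deduce a regret bound for every notion of dominance: a category that a test tailored to the instance rules out with $N$ pulls can be discarded, without knowing the instance, at a regret of $O(N\log T)+\widetilde O(N^{3/2})$. For large categories, the second term is unavoidable under first-order dominance. Under strong and group-sparse dominance, a cost nearly linear in $N$ is achievable.

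## 1 Introduction

A bandit algorithm learns about its arms by pulling them, so its regret usually grows at least linearly with their number. In an online shop, where each product is an arm, even trying every arm once may be too expensive.

Jedor, Louëdec and Perchet [15] proposed to exploit the categories of the catalogue. They assume that one category dominates all the others, in the group-sparse, strong or first-order sense. Their asymptotic lower bounds suggest that the total number of arms $MK$ can sometimes be replaced by $M+K$. However, their algorithm CatSE pulls every arm of every category, and they warn that the asymptotic bounds hide a finite-time dependence on $MK$. Whether large categories can be handled cheaply in finite time was thus left open.

First-order dominance is the difficult case. It compares two sorted lists of means, and the learner knows neither how to sort the arms nor where the two lists differ.

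**Our results** Our main theorem does not involve dominance. Call a synthetic instance a *twin* of the real one if no adaptive policy with $n$ pulls can distinguish them once the arms are shuffled within categories. We give a resampling algorithm that learns a twin with $\widetilde O(n^{3/2})$ pulls per category, for every $K$ and all means in $[0,1]$. The same twin works for all policies at once, including those chosen after looking at it. We also show that the exponent $3/2$ cannot be lowered.

A learner can therefore design an experiment on the twin and then run it on the real arms. Let $N$ be the number of pulls that the best test, tailored to the instance, needs to rule out a dominated category. Up to logarithmic factors, and for gaps of constant order, the regret due to this category is as follows.

| Dominance | Regret per dominated category |
|---|---|
| any notion, including second-order | at most $\min\{K,N^{3/2}\}$ |
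| first-order | $\min\{K,N^{3/2}\}$, tight in the worst case for $K\ge\sqrt N$ |
| strong or group-sparse | at most $N$ |

Under first-order dominance, a term of order $MK$ is thus unavoidable up to $K\approx N^{3/2}$, and the price stops growing beyond that point.

**Related works** Asymptotically optimal algorithms for structured bandits were developed in [5, 8], and [8] treats strong dominance. They explore every arm. Carlsson et al. [3] analyze Thompson sampling on strongly ordered clusters. Saad et al. [18] compare two coordinatewise ordered vectors near-optimally, but the matching between coordinates is known in their model.

For general identification problems with $d$ arms, Chen et al. [4] bound the price of not knowing the instance by a factor polynomial in $d$, and show that a factor $d$ can be necessary. We borrow their explore-then-verify scheme and the idea of hiding a small change at an unknown place. Averaging over relabelings is standard in best-arm identification [19]. Bounds free of the number of arms are known for specific tasks, such as finding a good arm [14, 16], estimating a functional of the means [23], or learning their distribution in Wasserstein distance [21, 22]. A twin has to serve all adaptive tasks simultaneously.

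Our main tool compares sampling with and without replacement, in the line of finite de Finetti theorems [9]. The closest result is that of Han and Niles-Weed [13], who treat noisy observations collected non-adaptively. Our posteriors are weighted exchangeable in the sense of [1, 20], and our use of the superadditivity of relative entropy follows [2, 7]. Resampling comes from particle filters [12]. The test in Proposition 1 is built on the multilevel estimator of Giles and Haji-Ali [11].

## 2 Model

An instance is an array $\mu=(\mu^m_k)\in[0,1]^{M\times K}$, and $\mu^m$ denotes category $m$. Ties are allowed. Pulling arm $k$ of category $m$ returns $\mu^m_k$ plus an independent standard Gaussian noise. We write $R_T$ for the expected regret after $T$ pulls with respect to the best arm. The letters $c$ and $C$ denote positive numerical constants that may change from line to line.

A *policy of length $n$* is an adaptive, possibly randomized rule that makes at most $n$ pulls. Before it is run, the arms of each category are shuffled by independent, uniform, hidden permutations. A *test* is a policy that ends by accepting or rejecting.

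**Relations of dominance** We need very little from the order between categories.

**Definition 1.** A *dominance relation* is a relation $\succeq$ on $[0,1]^K$ that is invariant under permuting either argument, and such that $\lambda\succeq\lambda'$ implies $\max_k\lambda_k\ge\max_k\lambda'_k$.

This covers the three relations of [15].

- **Group-sparse:** $\max\lambda>\min\lambda\ge x\ge\max\lambda'$ for a known threshold $x\in(0,1)$.
- **Strong:** $\min\lambda\ge\max\lambda'$.
- **First-order:** $F_\lambda\le F_{\lambda'}$ everywhere, where $F_\lambda$ is the empirical distribution function of $\lambda$.

It also covers second-order (increasing convex) dominance. In regret statements the relation is known, and one category dominates all the others. We call it category 1, although the learner does not know which one it is. We set $\Delta_m=\max\mu^1-\max\mu^m$.

**Definition 2.** A test on an ordered pair of categories is *valid* if it accepts every pair $(\lambda,\lambda')$ such that $\lambda'\succeq\lambda$ with probability at most $0.1$. The *comparison complexity* $N(\lambda,\lambda')$ is the least length of a valid test that accepts $(\lambda,\lambda')$ with probability at least $0.9$. We write $N_m=N(\mu^1,\mu^m)$.

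The test may be designed with full knowledge of the two lists of means. Thus $N_m$ is the cost of checking that category $m$ does not dominate category 1, for someone who already knows why.

**Example** Under first-order dominance, pulling uniformly random arms gives $N_m\le C/g_m^2$, where $g_m$ is the difference between the averages of the two categories. If the distribution functions differ by $\varepsilon$ only on an interval of length about $\varepsilon$, this bound is of order $\varepsilon^{-4}$. A tailored test does much better.

**Proposition 1.** *Consider first-order dominance and let $\varepsilon\in(0,1/2]$. Suppose that $F_{\lambda'}(x)-F_\lambda(x)\ge\varepsilon$ for some $x$. Suppose also that, for every $r\ge\varepsilon/256$, each category has at most a fraction $32r$ of its means within distance $r$ of $x$. Then $N(\lambda,\lambda')\le C\varepsilon^{-2}\log^3(2/\varepsilon)$.*

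### 2.1 Twins

Let $\mathbb P^A_\mu$ be the law of the transcript of a policy $A$ on the shuffled instance $\mu$.

**Definition 3.** Define the pseudometric
$$d_n(\mu,\nu)=\sup_{A\text{ of length }n}\mathrm{TV}\big(\mathbb P^A_\mu,\mathbb P^A_\nu\big).$$
An instance $\nu$ is an *$(n,\eta)$-twin* of $\mu$ if $d_n(\mu,\nu)\le\eta$.

A twin must reproduce very fine details. Take $K=n$, with all means equal to $0$ except one, which is either $1/2$ or $1/2+n^{-1/2}$. These two categories are at Wasserstein distance $n^{-3/2}$, yet $O(n\log n)$ adaptive pulls distinguish them. In contrast, $s$ pulls allocated in advance yield a divergence of at most $s/(2n^2)$. Up to logarithms, a non-adaptive method such as round-robin therefore needs at least $n^2$ pulls to learn a twin.

## 3 Lower bounds

Both lower bounds use a staircase of about $\sqrt n$ equally spaced means, in which one step is slightly lowered. Checking a given step takes about $n$ pulls. Finding the right step takes about $\sqrt n$ times more. All proofs are in the Appendix.

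**Theorem 3.1.** *Let $n\ge C$ and $K\ge\sqrt n$. An algorithm that returns an $(n,1/3)$-twin with probability at least $2/3$ on every instance needs a budget of at least $cMn^{3/2}/\log^{9/2}n$ pulls.*

For the regret, we only ask the algorithm to be *reasonable*: $R_T\le T/32$ on every instance in which some category first-order dominates the others. Let $\mathcal C_n$ be the set of first-order instances with $N_m\le n$ and $\Delta_m\ge1/4$ for all $m\ge2$.

**Theorem 3.2.** *Let $n\ge C$ and $T\ge K\ge\sqrt n$. For every reasonable algorithm, there is an instance in $\mathcal C_n$ on which the expected regret incurred in the dominated categories is at least*
$$c\,(M-1)\min\Big\{K,\ \frac{n^{3/2}}{\log^{9/2}n}\Big\}.$$

An algorithm tailored to the instance could safely discard each dominated category with $O(n\log T)$ pulls, by repeating the test of Definition 2. The larger cost in Theorem 3.2 comes from not knowing which test to run.

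## 4 Algorithms and upper bounds

### 4.1 Resampling principle

The algorithm keeps $K$ *slots* per category. Each slot holds a real arm, and several slots may hold the same arm. When many slots hold arms with similar means, they are refilled with copies of a random sample of those arms. Only the arms still held are measured at the next precision.

For $\eta,\delta\in(0,1)$ and large enough numerical integers $C_0,C_1$, set
$$J=\Big\lceil\log_2\frac{2\sqrt n}{\eta}\Big\rceil,\quad \Lambda=\Big\lceil C_1\log\frac{2Mn}{\eta\delta}\Big\rceil,\quad s_j=C_0\Lambda^4\,8^{J-j},\quad t_j=128\,\Lambda\,4^j .$$
To *measure at level $j$* means to pull each arm currently held $t_j$ times and to clip the average of these fresh rewards to $[0,1]$.

> **Algorithm 1: Twin$(n,\eta,\delta)$**
>
> In each category, put arm $k$ in slot $k$. For $j=0,\dots,J-1$:
>
> 1. If $j=0$, each category forms one block. Otherwise, measure at level $j$ and cut $[0,1]$ into $2^{j+2}$ equal cells. The slots of a category whose estimates lie in the same cell form a block.
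> 2. In each block with more than $s_j$ slots, draw $s_j$ slots uniformly with replacement and list the arms they hold. Refill the whole block by running cyclically through this list.
>
> Measure at level $J$. Return the instance $\widehat\mu$ that gives each slot its estimate, rounded down to a multiple of $2^{-J}$.

**Theorem 4.1.** *On every instance, Algorithm 1 returns an $(n,\eta)$-twin with probability at least $1-\delta$. In each category, its number of pulls is always at most*
$$C\,\frac{n}{\eta^2}\,\min\Big\{K,\frac{\sqrt n}{\eta}\Big\}\,\log^6\frac{2Mn}{\eta\delta}.$$

For constant $\eta,\delta\le1/3$ and $K\ge\sqrt n$, this matches Theorem 3.1 up to logarithms.

The exponent has a simple origin. In a block of width $w$, a policy of length $n$ can examine about $nw^2$ arms closely and can resolve about $w\sqrt n$ different values. A sample whose size is the product of these two numbers should be enough to fool it. There are $1/w$ blocks, and refining one arm costs $1/w^2$ pulls. Each level therefore costs $n^{3/2}$.

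The obstacle is that a policy may also pull every arm of a block a few times, pool these weak signals, and exploit the fact that the arms are drawn without replacement. The next lemma shows that this does not help.

**Lemma 1** (adaptive de Finetti inequality)**.** *Let $0<w\le1$ and $\Lambda\ge1$. Consider $G$ disjoint blocks of arms, of sizes $h_g\ge\max\{4,16nw^2\Lambda\}$, all other arms having fixed means. Under $\mathbb Q$, the blocks are independent, and the means in block $g$ are i.i.d. from a law $Q_g$ with finite support in an interval of length $w$. Let $E_g$ be the event that these means form a prescribed multiset, and let $\mathbb P=\mathbb Q(\,\cdot\mid\bigcap_gE_g)$. Suppose that*
$$\log\frac1{\mathbb Q(E_g)}+\Lambda\le\kappa h_g\qquad\text{for all }g .$$
*Then for any adaptive rule making at most $n$ pulls, even one that knows the blocks, the laws of the transcript under $\mathbb P$ and $\mathbb Q$ are within total variation*
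$$77\sqrt{nw^2\Lambda\kappa}+(2n+G)e^{-\Lambda}.$$

Note that under $\mathbb P$, each block is a uniformly random arrangement of its prescribed multiset.

### 4.2 Elimination principle

We now look for a good test on the twin and confirm it on the real arms. Let $T\ge10$ and $q=\lceil25\log T\rceil$. The algorithm is interrupted after $T$ pulls.

> **Algorithm 2: CatTwin**
>
> All categories start active. For $r=1,2,\dots$, while several are active:
>
> 1. Run Twin$(2^r,0.1,0.01)$ on the active categories to get $\widehat\mu$.
> 2. For each active $m$, look for another active category $a$ and a valid test of length $2^r$ that accepts $(\widehat\mu^a,\widehat\mu^m)$ with probability at least $0.8$. If there is one, run it $q$ times on the real pair $(a,m)$ with fresh shuffles, and mark $m$ if more than half of the runs accept.
> 3. Deactivate the marked categories, keeping an arbitrary one if all are marked.
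>
> Run UCB from scratch in the remaining category.

Each stage has finitely many possible twins, so the choices in step 2 can be fixed in advance. Let
$$U_T=\sum_{k:\Delta_{1,k}>0}\Big(\frac{16\log T}{\Delta_{1,k}}+3\Delta_{1,k}\Big),\qquad \Delta_{1,k}=\max\mu^1-\mu^1_k,$$
be the usual regret bound of UCB run on category 1 alone [17, Theorem 7.1].

**Theorem 4.2.** *For every dominance relation and every instance with a dominating category, CatTwin satisfies*
$$R_T\le U_T+C\sum_{m=2}^M\Big(N_m\log T+N_m\min\{K,\sqrt{N_m}\}\,\log^6(2MN_m)\Big).$$

Bounding the minimum by $\sqrt{N_m}$ leaves no dependence on the size of the dominated categories, not even a logarithmic one.

**First-order dominance** With two standard safeguards, described in Appendix C.2, CatTwin is reasonable and matches Theorem 3.2.

**Corollary 4.3.** *Let $M\ge2$, $n\ge C$, $K\ge\sqrt n$ and $T\ge CMK\log(2MK)$. Among reasonable algorithms, the smallest worst-case regret incurred in dominated categories over $\mathcal C_n$ is $M\min\{K,n^{3/2}\}$, up to factors polylogarithmic in $T$.*

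For instance, in the situation of Proposition 1, a dominated category costs $\widetilde O(\varepsilon^{-2}\log T+\varepsilon^{-3})$. Comparing averages can cost $\varepsilon^{-4}\log T$, and CatSE makes at least $K$ pulls in the category.

**Group-sparse and strong dominance** Here a single threshold separates the two categories, so there is no location to search for. The multiscale sampling of [14, 18] then gives a nearly linear cost. Let $D_m=K^{-2}\sum_{k,l}(\mu^1_k-\mu^m_l)^2$.

**Theorem 4.4.** *Under group-sparse or strong dominance, $1/D_m\le N_m$, and there is an algorithm with*
$$R_T\le U_T+C\log^2(MT)\sum_{m=2}^M\frac{\log^2(2/D_m)}{D_m}.$$

In terms of the exponent of $N_m$, first-order dominance is therefore strictly harder than the two stronger notions, and no other notion is harder still.

## 5 Conclusion

Everything that $n$ adaptive pulls can reveal about a shuffled category is captured by $\widetilde O(n^{3/2})$ pulls, whatever its size. Two questions remain. First, Theorem 4.2 charges one unit of regret per elimination pull. It is tight over $\mathcal C_n$, but it does not give the exact instance-dependent constant in front of $\log T$. That would require twins adapted to a regret budget rather than a pull budget. Second, Algorithm 1 is computationally efficient, but we have no efficient way of finding the test in Algorithm 2 for a general relation.

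## A Proofs of lower bounds

### A.1 A tailored test (Proposition 1)

Let $I=\lfloor\log_2(256/\varepsilon)\rfloor$ and $r_i=2^{-i}$, so that $\varepsilon/256\le r_I<\varepsilon/128$. For an arm of mean $\theta$ and $0\le i\le I$, let $Y_i$ be the average of $\lceil C4^i\log(2/\varepsilon)\rceil$ fresh pulls. With probability at least $1-\varepsilon/256$, these estimates are *accurate*: $|Y_i-\theta|\le r_i$ for all $i$.

Observe the $Y_i$ in order, up to the first index $\tau$ with $|Y_\tau-x|>r_\tau$, and set $\tau=I$ if there is none. Put $B_i=\mathbf 1\{Y_{\min(i,\tau)}>x\}$ and $B_{-1}=0$. Increasing the $Y_i$ cannot decrease $B_I$, so $f(\theta)=\mathbb E_\theta B_I$ is nondecreasing.

Let $\xi_i$ be the value of $B_i-B_{i-1}$ on a uniformly drawn arm of the first category, minus its value on a uniformly drawn arm of the second. By telescoping, $\sum_i\mathbb E\xi_i$ is the difference between the averages of $f$ over the two categories. It is therefore nonpositive whenever the second category dominates the first.

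Now consider the pair $(\lambda,\lambda')$. If the estimates are accurate and $|\theta-x|>r_I$, then $B_I=\mathbf 1\{\theta>x\}$. Hence
$$\sum_i\mathbb E\xi_i\ge\varepsilon-2\big(32r_I+\varepsilon/256\big)\ge\varepsilon/4 .$$
If the estimates are accurate and $\tau\ge i\ge1$, then $|\theta-x|\le4r_i$. For a uniformly drawn arm, this gives $\mathbb P(\tau\ge i)\le129r_i$ for all $i$. Since $B_i=B_{i-1}$ when $\tau<i$, we get $\mathbb E\xi_i^2\le Cr_i$. Moreover, computing $\xi_i$ takes at most $C2^i\log(2/\varepsilon)$ pulls in expectation.

Set $u=200/\varepsilon$ and $n_i=\lceil C'Ir_i/\varepsilon^2\rceil$. Take $C'$ large enough that $n_i\ge4u$ for all $i$ and $\sum_iu^2\,\mathbb E\xi_i^2/n_i\le1$ on $(\lambda,\lambda')$. For each $i$, draw $n_i$ independent copies $z$ of $u\xi_i/n_i$, which lie in $[-1/2,1/2]$. Let $W$ be the product of all the factors $1+z$, and accept if $W\ge10$.

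If the second category dominates the first, then $\mathbb EW\le\exp(u\sum_i\mathbb E\xi_i)\le1$. The test is thus valid by Markov's inequality.

On $(\lambda,\lambda')$, the sum $\sum z$ has mean at least $50$ and variance at most $1$, and $\mathbb E\sum z^2\le1$. Except with probability $1/100+1/30$,
$$\log W\ge\sum z-\sum z^2\ge40-30>\log10 .$$
The expected number of pulls is at most $C\sum_in_i2^i\log(2/\varepsilon)\le C\varepsilon^{-2}\log^3(2/\varepsilon)$. Reject if the test would exceed twenty times this bound. This preserves validity, and the total failure probability remains below $0.1$. ∎

### A.2 Staircases

Let $L=\lfloor c\sqrt{n/\log^3n}\rfloor$. For $n$ large enough, $L\ge2$ and $K\ge\max\{L,8\}$. We use three kinds of categories.

- The staircase $b$ has $\lfloor K/L\rfloor$ or $\lceil K/L\rceil$ arms at each value $\ell/(2L)$, for $1\le\ell\le L$. Each step carries a fraction of the arms between $1/(2L)$ and $2/L$.
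- The category $b^\ell$ is $b$ with step $\ell$ lowered by $1/(4L)$.
- The category $b^+$ is $b$ with one arm of the top step raised to $3/4$.

We have $b^+\succeq b\succeq b^\ell$ in the first-order sense.

Take $x=\ell/(2L)-1/(8L)$. None of $b,b^+,b^\ell$ has a mean at distance less than $1/(8L)$ from $x$. For $r\ge1/(8L)$, at most $4rL+3/2\le16rL$ steps lie within distance $r$ of $x$, and they carry a fraction at most $32r$ of the arms. The raised arm matters only when $r\ge1/4$, where this bound is trivial. Proposition 1 with $\varepsilon=1/(2L)$ gives, for $c$ small enough,
$$N(b,b^\ell)\le n\qquad\text{and}\qquad N(b^+,b^\ell)\le n. \tag{1}$$
When $b$ is replaced by $b^\ell$, each pull of step $\ell$ contributes $1/(32L^2)$ to the Kullback–Leibler divergence, and other pulls contribute nothing.

### A.3 Twins (Theorem 3.1)

Suppose that the budget is at most $ML^3$, and run the algorithm on $\mu=(b,\dots,b)$. Some step $\ell$ of some category $m$ receives at most $L^2$ pulls in expectation. Let $\nu$ be obtained by replacing this category with $b^\ell$. By Pinsker's inequality, the laws of the output under $\mu$ and $\nu$ are within total variation $1/8$.

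Now take the first test in (1), simulate its first category $b$ internally, and use category $m$ as its second category. Since $b\succeq b$, this policy shows that $d_n(\mu,\nu)\ge0.8$. No instance is then an $(n,1/3)$-twin of both $\mu$ and $\nu$. The two output laws must therefore be at distance at least $1/3$, a contradiction. ∎

### A.4 Regret (Theorem 3.2)

Consider the instance $(b^+,b^{\ell_2},\dots,b^{\ell_M})$ with independent uniform indices $\ell_m$. It belongs to $\mathcal C_n$ by (1). Fix $m\ge2$ and all indices other than $\ell_m$. Let $s=\lfloor\min\{K,L^3\}/8\rfloor\ge1$, and let $E$ be the event that category $m$ is pulled at most $s$ times.

Let $\nu$ be the instance in which category $m$ is $b$. Let $\nu_k$ be obtained from $\nu$ by raising arm $k$ of that category to $1$. In $\nu_k$, category $m$ dominates all the others, and every pull outside it costs at least $1/4$. The algorithm is reasonable and $T-s\ge7T/8$, so $\mathbb P_{\nu_k}(E)\le1/7$.

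The instances $\nu$ and $\nu_k$ behave identically until arm $k$ is pulled. Hence
$$\mathbb P_\nu(E\text{ and arm }k\text{ is never pulled})\le1/7 .$$
On $E$, at least $7K/8$ arms of the category are never pulled. Summing over $k$ gives $\mathbb P_\nu(E)\le8/49$.

The event $E$ is determined by the transcript stopped just before the $(s+1)$-th reward from category $m$. When $b$ is replaced by $b^{\ell_m}$, the divergence between the stopped transcripts, averaged over $\ell_m$, is at most $s/(32L^3)\le1/256$. By the inequalities of Pinsker and Jensen, the average probability of $E$ remains below $1/2$.

Category $m$ therefore causes an average regret of at least $s/8\ge\min\{K,L^3\}/128$. Summing over $m$ and choosing the worst indices proves the theorem. ∎

## B Analysis of Twin

We write $H^2(p,q)=1-\int\sqrt{pq}$. We use the standard inequalities $\mathrm{TV}^2\le2H^2$, $H^2\le\chi^2/2$ and $1-(\int\sqrt{pq})^2\le\mathrm{KL}(p\|q)$.

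### B.1 Two auxiliary lemmas

Superadditivity of relative entropy controls the average marginal of a joint law. An adaptive policy may choose the worst marginal. The first lemma uses symmetry to control all of them.

**Lemma 2.** *Let $\nu=\nu_1\otimes\dots\otimes\nu_h$ with $h\ge2$, where the $\nu_a$ are laws on a finite set and $\nu_a\le R\nu_b$ pointwise for all $a,b$. Let $\pi$ be a law whose density with respect to $\nu$ is symmetric in the coordinates. Then for every $a$,*
$$H^2(\pi_a,\nu_a)\le(1+R^2)\,\frac{\mathrm{KL}(\pi\|\nu)}{h-1}.$$

*Proof.* Put $k=\mathrm{KL}(\pi\|\nu)/(h-1)$. Let $\pi_{b|x}$ be the law of coordinate $b$ given that coordinate $a$ equals $x$. The chain rule and superadditivity with respect to a product measure give
$$\sum_{b\ne a}\mathbb E_{x\sim\pi_a}\mathrm{KL}(\pi_{b|x}\|\nu_b)\le\mathrm{KL}(\pi\|\nu).$$
Fix $b$ whose term is at most $k$. Let $f(x,y)^2$, with $f\ge0$, be the density of the pair marginal $\pi_{ab}$ with respect to $\nu_a\otimes\nu_b$. It is obtained by integrating out the other coordinates of a symmetric function, so $f(x,y)=f(y,x)$.

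For each $x$ in the support of $\pi_a$,
$$\mathrm{Var}_{y\sim\nu_b}f(x,y)=\frac{\pi_a(x)}{\nu_a(x)}\Big(1-\Big(\sum_y\sqrt{\pi_{b|x}(y)\nu_b(y)}\Big)^2\Big)\le\frac{\pi_a(x)}{\nu_a(x)}\,\mathrm{KL}(\pi_{b|x}\|\nu_b),$$
and the variance vanishes for the other $x$. Thus $\mathbb E_{x\sim\nu_a}\mathrm{Var}_{y\sim\nu_b}f(x,y)\le k$.

A variance is a minimal mean square, so $\mathrm{Var}_{\nu_a}\le R\,\mathrm{Var}_{\nu_b}$. By the symmetry of $f$,
$$\mathbb E_{y\sim\nu_b}\mathrm{Var}_{x\sim\nu_a}f(x,y)\le R^2\,\mathbb E_{y\sim\nu_a}\mathrm{Var}_{x\sim\nu_b}f(y,x)\le R^2k .$$
The Efron–Stein inequality [10] bounds the variance of $f$ under $\nu_a\otimes\nu_b$ by the sum of these two expected conditional variances. Since $\mathbb Ef^2=1$,
$$H^2(\pi_a,\nu_a)\le H^2(\pi_{ab},\nu_a\otimes\nu_b)=1-\mathbb Ef\le1-(\mathbb Ef)^2\le(1+R^2)k. \qquad∎$$

**Lemma 3.** *Let $\varphi$ be the standard Gaussian density. If $p$ and $q$ are supported on a common interval of length $w\le1$, then $H^2(p*\varphi,q*\varphi)\le5w^2H^2(p,q)$.*

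*Proof.* Write $p-q=\alpha(p'-q')$, where $\alpha=\mathrm{TV}(p,q)$ and $p',q'$ are laws on the interval. Let $\varphi_x=\varphi(\cdot-x)$. For $x,y,z$ in the interval,
$$\int\frac{(\varphi_x-\varphi_y)^2}{\varphi_z}=e^{(x-z)^2}-2e^{(x-z)(y-z)}+e^{(y-z)^2}\le4\sinh(w^2)\le5w^2 .$$
Average over $x\sim p'$, $y\sim q'$ and $z\sim q$. The joint convexity of $(u,v)\mapsto u^2/v$ gives $\chi^2(p*\varphi\|q*\varphi)\le5w^2\alpha^2$. Conclude with $H^2\le\chi^2/2$ and $\alpha^2\le2H^2(p,q)$. ∎

### B.2 Proof of Lemma 1

Conditioning on its internal randomness, we may assume that the rule is deterministic.

**A richer transcript.** Let $t_*=\lfloor1/(8w^2\Lambda)\rfloor$. The arms in blocks start *closed*. Just before its $(t_*+1)$-th pull, such an arm is *opened*, and its mean is added to the history. It suffices to bound the distance between these richer histories. The number of openings is at most
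$$n/(t_*+1)\le8nw^2\Lambda .$$
In particular, block $g$ always has at least $h_g/2\ge2$ closed arms.

**Good histories.** For a closed arm $a$ with $n_a$ pulls and total reward $S_a$, let $\ell_a(\theta)=\theta S_a-n_a\theta^2/2$ be its log-likelihood. Let $Z_g=\mathbb Q(E_g\mid\text{history})$. Call a history *good* if

- (a) for each closed arm $a$, the function $\ell_a$ varies by at most $1$ on the interval of its block;
- (b) $Z_g\ge e^{-\Lambda}\mathbb Q(E_g)$ for each $g$.

If $W_a$ is the sum of the noises of arm $a$, the variation of $\ell_a$ is at most $w|W_a|+n_aw^2\le w|W_a|+1/8$. By the Gaussian maximal inequality, the first $t_*$ partial sums of a noise sequence stay within $\pm1/(2w)$, except with probability $2e^{-\Lambda}$. At most $n$ arms are ever pulled, and we may index the noise sequences by order of first pull. So the $\mathbb P$-probability that (a) ever fails is at most $2ne^{-\Lambda}$.

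Under $\mathbb Q$, the blocks remain independent given the history. The likelihood ratio $d\mathbb P/d\mathbb Q$ of the history is therefore $\prod_gZ_g/\mathbb Q(E_g)$. The same product with factor $g$ omitted is a $\mathbb Q$-martingale of mean one. At the first time that (b) fails for $g$, the omitted factor is below $e^{-\Lambda}$. By optional stopping, this failure has $\mathbb P$-probability at most $e^{-\Lambda}$. Altogether,
$$\mathbb P(\text{some history is not good})\le(2n+G)e^{-\Lambda}. \tag{2}$$

**One observation.** Fix a good history and a block $g$. Under $\mathbb Q$, the posterior of the closed means of the block is a product $\nu$, with marginals $\nu_a\propto Q_ge^{\ell_a}$. By (a), $\nu_a\le e^2\nu_b$ for all closed arms $a,b$ of the block.

Under $\mathbb P$, the posterior is $\pi=\nu(\cdot\mid E_g)$. Given the opened means, the event $E_g$ is symmetric in the closed ones, so $\pi$ has a symmetric density with respect to $\nu$. By (b),
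$$\mathrm{KL}(\pi\|\nu)=\log(1/Z_g)\le\kappa h_g .$$
The number of closed arms minus one is at least $h_g/4$. Lemma 2 then gives, for every closed arm,
$$H^2(\pi_a,\nu_a)\le4(1+e^4)\kappa\le223\kappa .$$

Compare the conditional laws of the next observation under $\mathbb P$ and $\mathbb Q$. Their squared Hellinger distance is at most $223\kappa$ for an opening. By Lemma 3, it is at most $5w^2\cdot223\kappa$ for a pull of a closed arm. It is zero for any other pull.

**All observations.** Stop the process at the first history that is not good. Along every stopped path, the conditional squared Hellinger distances sum to at most
$$\epsilon:=2900\,nw^2\Lambda\kappa\ \ge\ 223\kappa\,(8nw^2\Lambda+5nw^2).$$

It follows that the stopped histories have Hellinger affinity at least $1-\epsilon$. To see this, assume $\epsilon<1$ and argue by backward induction. Suppose that the remaining sum is at most $v\le\epsilon$ on every continuation, and that the next observation contributes $u\le v$. By induction, the affinity after that observation is at least $1-(v-u)$, whatever its value. The affinity before it is then at least $(1-u)(1-v+u)\ge1-v$.

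The stopped histories are thus within total variation $\sqrt{2\epsilon}\le77\sqrt{nw^2\Lambda\kappa}$. Couple them optimally. The full histories agree whenever the stopped ones agree and no early stop occurs. Adding (2) finishes the proof. ∎

### B.3 Proof of Theorem 4.1

We first fix $C_0$ large, and then $C_1$ large. In particular, $J\le\Lambda$ and $\log(s_0+1)\le\Lambda$. Note that $2\sqrt n/\eta\le2^J\le4\sqrt n/\eta$.

**Number of pulls.** After iteration $j$, a category holds at most $2^{j+2}s_j$ distinct arms. The next measurement takes at most
$$2^{j+2}s_jt_{j+1}=2^{11}C_0\Lambda^58^J$$
pulls, and there are $J$ measurements. The total is also at most $K\sum_{j\le J}t_j\le CK\Lambda4^J$. Together these give the stated bound.

**A likely event.** An estimate at level $j$ has error at most $2^{-j}/8$, except with conditional probability $2e^{-\Lambda}$.

Round all true means down to multiples of $2^{-J}$. Let $\nu^{(j)}$ be the instance that gives each slot the rounded mean of the arm it holds before iteration $j$. Let $\nu^{(J)}$ be the corresponding instance after the last iteration.

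Suppose that the estimates at level $j<J$ have error at most $2^{-j}/8$. Then the values of $\nu^{(j)}$ in a block lie in an interval of length
$$2^{-j}/4+2\cdot2^{-j}/8+2^{-J}\le w:=2^{-j}.$$
For $j=0$, the bound $w=1$ holds trivially. A block therefore contains at most $S=2^{J-j+1}$ distinct values.

We use two facts from the method of types [6, Theorems 11.1.4 and 11.2.1]. Let $\widehat Q_i$ be the empirical law of $i$ independent draws from a law $Q$ on at most $S$ points. For every attainable value $P$ of $\widehat Q_i$,
$$\Pr(\widehat Q_i=P)\ge(i+1)^{-S}e^{-i\,\mathrm{KL}(P\|Q)}. \tag{3}$$
Moreover, except with probability $e^{-\Lambda}$,
$$i\,\mathrm{KL}(\widehat Q_i\|Q)\le S\log(i+1)+\Lambda. \tag{4}$$

Consider a resampled block of size $h=ks_j+i$, with $k\ge1$ and $0\le i<s_j$. Let $Q$ be the empirical law of its values before resampling. We require (4) for the whole list and, if $i>0$, for its first $i$ entries.

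The total number of requirements on estimates and lists is bounded by a polynomial in $M$, $n$, $1/\eta$ and $\Lambda$ that does not involve $K$. For $C_1$ large, they all hold with probability at least $1-\delta$. Fix such an outcome. The instances $\nu^{(j)}$ and the blocks are now deterministic, so what follows holds for all policies at once.

**One iteration.** After resampling, the block above has empirical law
$$P=\frac{ks_j}{h}\widehat Q_{s_j}+\frac ih\widehat Q_i .$$
Put $V=S\log(s_j+1)+\Lambda\le2S\Lambda$. By convexity and (4),
$$\mathrm{KL}(P\|Q)\le(k+1)V/h\le2V/s_j .$$
Since $h>s_j$, we also have $(S\log(h+1)+\Lambda)/h\le V/s_j$. By (3), both the old and the new multiset of the block satisfy the hypothesis of Lemma 1, relative to the same law $Q$, with
$$\kappa=3V/s_j\le12\cdot2^{J-j}\Lambda/s_j .$$

We have $nw^2\le\eta^24^{J-j}/4$. Hence $h>s_j\ge\max\{4,16nw^2\Lambda\}$, and
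$$nw^2\Lambda\kappa\le\frac{3\eta^2}{C_0\Lambda^2}.$$

Permuting the slots inside each block does not change the law of a shuffled instance. The shuffle of whole categories can be absorbed into the randomness of the policy. We may therefore apply Lemma 1 to the resampled blocks, of which there are at most $M2^{J+1}$. We apply it once for $\nu^{(j)}$ and once for $\nu^{(j+1)}$, with the same $\mathbb Q$. The triangle inequality gives
$$d_n\big(\nu^{(j)},\nu^{(j+1)}\big)\le\frac{154\sqrt3\,\eta}{\sqrt{C_0}\,\Lambda}+2\big(2n+M2^{J+1}\big)e^{-\Lambda}\le\frac{\eta}{2\Lambda}.$$
Summing over $j$ yields $d_n(\nu^{(0)},\nu^{(J)})\le\eta/2$.

**Rounding.** Suppose that two instances differ by at most $2^{-J}$ in every coordinate. The divergence between transcripts of length $n$ is then at most $n4^{-J}/2$. By Pinsker's inequality, their distance $d_n$ is at most $2^{-J}\sqrt n/2\le\eta/4$. This applies to $(\mu,\nu^{(0)})$ and to $(\nu^{(J)},\widehat\mu)$. We conclude that $d_n(\mu,\widehat\mu)\le\eta$. ∎

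## C Regret upper bounds

### C.1 General dominance (Theorem 4.2)

Since $\mu^1\succeq\mu^a$, a valid test accepts $(\mu^a,\mu^1)$ with probability at most $0.1$. By Hoeffding's inequality, category 1 is marked at a given stage with probability at most $e^{-0.32q}\le T^{-8}$. There are at most $T$ stages, so the event that it is ever marked contributes at most $1$ to the regret.

Let $m\ge2$ and $r\ge r_m:=\max\{1,\lceil\log_2N_m\rceil\}$. Suppose that categories $1$ and $m$ are active at stage $r$. With conditional probability at least $0.99$, the instance $\widehat\mu$ is a $(2^r,0.1)$-twin. In that case, the test defining $N_m$ accepts $(\widehat\mu^1,\widehat\mu^m)$ with probability at least $0.8$, so some test is selected for $m$.

The twin property holds for all tests at once. The selected test therefore accepts the real pair with probability at least $0.7$, and the majority vote fails with probability at most $e^{-0.08q}\le0.01$. Thus $m$ is marked with conditional probability at least $49/50$.

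By Theorem 4.1, stage $r$ uses at most
$$\beta_r=q2^r+C2^r\min\{K,2^{r/2}\}(r+\log M)^6$$
pulls per active category. These numbers satisfy $\beta_{r+1}\ge2\beta_r$ and $\beta_{r+i}\le2^{3i/2}(1+i)^6\beta_r$.

Every stage has at least one active dominated category, so we may charge $2\beta_r$ to each of them. Until category 1 is marked, the expected charge to $m$ is at most
$$2\sum_{r\le r_m}\beta_r+2\sum_{i\ge1}50^{-i}\beta_{r_m+i}\le C\beta_{r_m}.$$
Each pull costs at most $1$. If category 1 remains, the final run of UCB costs at most $U_T$. Summing over $m$ proves the theorem. ∎

### C.2 First-order dominance (Corollary 4.3)

The lower bound is Theorem 3.2. For the upper bound, we add two safeguards to CatTwin.

**Direct comparison.** At stage $r$, if $t=\lfloor\beta_r/K\rfloor\ge1$, also pull each arm of the active categories $t$ times. Let $\rho=\sqrt{8\log T/t}$. Mark every category whose best empirical mean is more than $2\rho$ below the overall best one.

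This at most doubles the budget of a stage. With probability at least $1-2T^{-3}$, all these estimates have error at most $\rho$. The new rule then never marks category 1, and it marks $m$ as soon as $t>128\log T/\Delta_m^2$. The charge to $m$ is therefore also at most $C(K\log T/\Delta_m^2+\beta_1)$.

**A cap on elimination.** If the elimination phase reaches $\lceil\sqrt{MKT}\rceil$ pulls, stop it and run MOSS on all arms, which has regret at most $C\sqrt{MKT}$ [17, Theorem 9.1]. By Markov's inequality, this adds at most a constant times the expected number of elimination pulls.

The worst-case regret of UCB on one category is at most $C\sqrt{KT\log T}$ [17, Theorem 7.2]. The regret of the whole algorithm is thus always at most $C\sqrt{MKT}+C\sqrt{KT\log T}$, which is below $T/32$ under our assumption on $T$. The algorithm is therefore reasonable. On $\mathcal C_n$, its regret in dominated categories is at most $CM\min\{K,n^{3/2}\}\log^6T$. ∎

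### C.3 Group-sparse and strong dominance (Theorem 4.4)

Choose $x$ with $\min\mu^1\ge x\ge\max\mu^m$, taking the known threshold in the group-sparse case. Let $Y$ and $Y'$ be the distances to $x$ of the means of independent uniform arms of categories $1$ and $m$. Then $D_m=\mathbb E(Y+Y')^2$, so
$$\mathbb EY^2+\mathbb EY'^2\le D_m\le2\big(\mathbb EY^2+\mathbb EY'^2\big).$$

**Comparison complexity.** The pair in which all means equal $x$ is a limit of pairs with reversed dominance. A valid test of length $n$ therefore accepts it with probability at most $0.1$. On this constant pair, the transcript is independent of the shuffles. Its divergence to the transcript on $(\mu^1,\mu^m)$ is thus at most $nD_m/2$. Pinsker's inequality gives $N_m\ge1/D_m$.

**Algorithm.** Let $\Lambda=\lceil\log(3MT^2)\rceil$. At stage $r$, for each active category and each $i\in\{1,\dots,r\}$, draw $\Lambda4^{r-i}$ arms uniformly with replacement. Pull each drawn arm $50\Lambda4^i$ times, and form the interval of radius $2^{-i}/5$ around its empirical mean. Deactivate a category if one of its intervals lies strictly below an interval of another category, always keeping at least one category. Run UCB when only one is left.

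**Analysis.** Each interval misses its mean with probability at most $2e^{-\Lambda}$. If none does, category 1 is never deactivated.

Let $r$ be the least positive integer with $4^rD_m\ge4(1+4r)$. One of the two distances, say $Y$, has second moment at least $D_m/4$. Since
$$Y^2\le4^{-r}+\sum_{i=1}^r4^{1-i}\,\mathbf 1\{Y>2^{-i}\},$$
some $i\le r$ satisfies $\mathbb P(Y>2^{-i})\ge4^{i-r}$.

Except with probability $e^{-\Lambda}$, such an arm is drawn at index $i$ of stage $r$. Its mean differs by more than $2^{-i}$ from every mean of the other category, so $m$ is deactivated. The number of pulls per category up to this stage is at most
$$Cr\Lambda^24^r\le C\Lambda^2\log^2(2/D_m)/D_m .$$
The total failure probability is at most $(2T+M)e^{-\Lambda}\le1/T$. Charging the pulls of category 1 as in Appendix C.1 and adding $U_T$ completes the proof. ∎
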